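# Online Set Aggregation with Moving Servers: A Polylogarithmic Competitive Ratio for $k$-Server with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $k$-server problem with delay, in which each request has a waiting cost function that is revealed when the request arrives. We show that every $n$-point metric space admits a randomized online algorithm that is $O(\log^2 k\,\log n)$-competitive against an oblivious adversary. On ultrametrics the ratio is $O(\log^2 k+\log n)$. The previous bound for general metrics and waiting costs was linear in $k$. For deadlines, the previous polylogarithmic bound depended on the aspect ratio of the metric. Our algorithm comes from a minimax argument, and we claim no bound on its running time.

**Keywords:** online algorithms, competitive analysis, set aggregation, $k$-server, delay

## 1 Introduction

**Problem Statement:** There are $k$ servers in a known metric space $(M,d)$ with $n\ge2$ points, and a finite sequence of requests arrives over time. A request $\rho$ has a location, a release time $r_\rho$, and a waiting cost function $w_\rho(t)$. This function is zero at $r_\rho$, non-decreasing and left continuous, and it tends to infinity. The online algorithm learns it at time $r_\rho$.

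Servers move instantaneously, and a released request is served when a server is at its location. A feasible schedule $Z$ serves every request. Its cost is the distance traveled, $\mathrm{move}(Z)$, plus the total waiting cost, $\mathrm{wait}(Z)$. Deadlines, or time windows, are the case where $w_\rho$ jumps from zero to infinity. Throughout, $\log k$ stands for $\log(k+1)$.

If the servers had to return to fixed positions after each service, this would be an instance of the Set Aggregation Problem of Carrasco, Pruhs, Stein and Verschae [1]. Here the algorithm can also pay to change the service cost function, by leaving its servers elsewhere.

**Most Relevant Background:** In [1] it is shown that the optimal competitive ratio for set aggregation is logarithmic in the number of requests. The algorithm, RetrospectiveCover, plans ahead to the time when a lower bound on the optimum would double. Its authors suggest that the technique should have other uses.

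Azar, Ganesh, Ge and Panigrahi [2] introduced $k$-server with delay and gave a ratio of $k\cdot\mathrm{polylog}(n)$. For deadlines, Gupta, Kumar and Panigrahi [3] gave a ratio polylogarithmic in $n$ and the aspect ratio. For one server, Touitou [4] gave a deterministic $O(\log n)$-competitive algorithm. We know of no earlier polylogarithmic bound for $k$ servers with general waiting costs in a general metric.

**Our Results:** Placing servers and aggregating requests each admit polylogarithmic ratios. This raises two questions:

- Does the combined problem admit a polylogarithmic ratio for arbitrary waiting costs?
- If so, must the two losses multiply?

**Theorem 1.** *For every $n$-point metric space and every $k$, there is a randomized online algorithm whose expected cost, on every input and for every feasible schedule $Z$, is at most*
$$O(\log^2k\,\log n)\cdot \mathrm{move}(Z)+O(1)\cdot\mathrm{wait}(Z).$$
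*If the metric is an ultrametric, the first coefficient can be replaced by $O(\log^2k+\log n)$.*

Without delay, Bubeck et al. [5] obtain $O(\log^2k)$ on ultrametrics, and hence $O(\log^2k\log n)$ on general metrics by a tree embedding. Relative to those bounds, delay adds only $O(\log n)$. For $k=1$ we match the ratio of [4] as a function of $n$, although our algorithm is randomized.

The proof has two parts. By the minimax theorem, we may assume that the input and the adversary's schedule come from a known distribution. We first move the servers so that, in a tree that dominates the metric, we leave each subtree empty with at most four times the conditional probability that the adversary does. This guarantee holds at all times and does not refer to any request.

We then aggregate requests by doubling, using the *expected* cost of service from our random configuration. A service of cost about $2^j$ is charged to the adversary in two ways. Scales within a factor $\mathrm{poly}(k)$ of $2^j$ are charged in the tree. At smaller scales we reuse the adversary's own $k$ trajectories in the original metric. Thus the $\log n$ lost in aggregation is not multiplied by the distortion of the tree.

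**Further Background:** Several ingredients are borrowed. Planning until a cost doubles comes from [1]. Levels of requests, and the use of prize-collecting solutions to plan for future delay, follow Azar and Touitou [6] and Touitou [4]. From [5] we take the variables for "at least $i$ servers in a subtree", the shifted entropy, and the device of adding half a server and then removing it. Rounding on trees is due to Bansal et al. [7]. Passing to a known distribution is standard [8], and we claim no novelty for it.

Without delay, some metrics require ratio $\Omega(\log^2k)$ [9]. A recent preprint gives a matching upper bound for all metrics [10], which we do not use. For weighted paging with delay, ratios of $O(\log k\log n)$ [11] and $O(\log k)$ [12] are known. If waiting costs are not revealed in advance, no polylogarithmic ratio is possible even for one server [2].

## 2 The Reductions

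We make time discrete, pass to a known distribution, and fix a tree. Lemmas 1 and 2 are proved in Section A.

**Ticks.** Scale all costs so that the smallest nonzero distance is 1. Until a request appears at a point with no initial server, all requests can be served for free, so we discard them. We may therefore assume that $\mathrm{move}(Z)\ge1$ for every feasible $Z$.

Give the $i$-th request $\rho$ a list of $\lceil2^{i+1}\mathrm{diam}(M)\rceil$ *ticks*, each of value $2^{-i}$. Its $a$-th tick occurs at time $\sup\{t:w_\rho(t)\le a2^{-i}\}$. Sort all releases and ticks by time. Break ties by putting releases first, and then by $i$ and $a$.

The *tick problem* has one step for each of these events. If the event is a tick of an unserved request, its value is charged. Then the servers may move, and a released request is served if a server is at its location at some moment of the step. There is no obligation to serve a request, and ticks of served requests remain events. The algorithm always knows the order of the future ticks of the released requests.

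**Lemma 1.** *Every feasible schedule $Z$ gives a schedule for the tick problem with the same moves and with waiting cost at most $\mathrm{wait}(Z)$. An online algorithm with cost $A$ in the tick problem gives a feasible online algorithm with cost at most $2A+1$.*

**A Known Distribution.** A *scenario* is a pair $(I,Z)$ consisting of an input to the tick problem and a schedule for it.

**Lemma 2.** *Let $B$ be a real function of scenarios. Suppose that for every finitely supported distribution on scenarios, some randomized online algorithm has expected cost at most $\mathbb E[B]$. Then a single randomized online algorithm has expected cost at most $B(I,Z)$ on $I$, for every scenario $(I,Z)$.*

**Trees.** A *dominating tree* $T$ is a rooted tree with the following properties.

- Its leaves are the points of $M$, and they all have the same depth.
- The length $\ell_v$ of the edge above $v$ depends only on the depth of $v$, and shrinks by a factor of 8 with each step down.
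- Its metric $d_T$ satisfies $d_T\ge d$.

There is a random dominating tree with $\mathbb E[d_T(x,y)]=O(\log n)\,d(x,y)$ for all $x,y$ [13]. For an ultrametric, rounding distances to powers of 8 gives a dominating tree with $d_T=O(d)$.

Let $\mathrm{move}_T(Z)$ be the length of the moves of $Z$ under $d_T$. A node is *empty* in a configuration if no server lies in its subtree.

## 3 The Upper Bound

Fix a dominating tree $T$ and a finitely supported distribution on scenarios. Subsection 3.1 positions the servers, Subsection 3.2 states the algorithm, and Subsection 3.3 bounds its cost.

Let $Y_t$ be the configuration of $Z$ after step $t$, and let $\mathcal F_t$ be the information in the first $t$ events. In the analysis we pad all scenarios to the same length with steps in which nothing happens. Define
$$q_v(t)=\Pr[v\text{ is empty in }Y_t\mid\mathcal F_t].$$

### 3.1 Tracking the Optimal Solution

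Conditional probabilities can fluctuate a great deal even when the adversary does not move, so we follow them lazily. For $p\in[0,1]^h$, let $V(p)=\sum_i p_i(1-p_i)$.

**Definition 1.** *Let $b_t\in\{0,1\}^h$ be random vectors with $b_0$ fixed, and let $p_t=\mathbb E[b_t\mid\mathcal F_t]$. For $\gamma,\delta\in(0,1)$, the $(\gamma,\delta)$-lazy copy starts at $\tilde p_0=b_0$. It sets $\tilde p_t=p_t$ if*
$$\|p_t-\tilde p_{t-1}\|_1>\gamma\,(V(\tilde p_{t-1})+\delta),$$
*and $\tilde p_t=\tilde p_{t-1}$ otherwise.*

Thus $\|p_t-\tilde p_t\|_1\le\gamma(V(\tilde p_t)+\delta)$ at every step. The next lemma is proved in Section A.

**Lemma 3.** $\displaystyle \mathbb E\sum_t\|\tilde p_t-\tilde p_{t-1}\|_1\le\frac{12}{\gamma}\ln\Big(1+\frac h\delta\Big)\,\mathbb E\sum_t\|b_t-b_{t-1}\|_1.$

A *fractional configuration* gives each node a mass $z_v\ge0$. The root has mass $k$, and the mass of each internal node is the sum of the masses of its children.

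We use the rounding of [7, Section 5.2], which applies when edge lengths shrink by a factor greater than 5. Given fractional configurations $z(t)$ online, starting from the initial configuration, it maintains random configurations $X_t$ with two properties:

- The number of servers under $v$ is $\lfloor z_v(t)\rfloor$ or $\lceil z_v(t)\rceil$, and has mean $z_v(t)$.
- The expected movement in $T$ is $O\big(\sum_{t,v}\ell_v|z_v(t)-z_v(t-1)|\big)$.

That paper allows at most one unit of mass per leaf. To meet this condition, hang $k$ copies below each leaf and fill them in order.

**Lemma 4.** *One can maintain random configurations $X_t$ online, with expected movement $O(\log^2k)\,\mathbb E[\mathrm{move}_T(Z)]$, such that for all $v$ and $t$,*
$$\pi_v(t):=\Pr[v\text{ is empty in }X_t\mid\mathcal F_t]\le\Big(4q_v(t)-\frac1{2k}\Big)^+.$$

*Proof.* Set
$$\delta=\frac1{2k},\qquad \varepsilon=\frac1{10\ln(2k+1)},\qquad c(x)=\varepsilon\ln\frac{2k+1}{x+1}.$$
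On $[0,2k]$ the function $c$ is decreasing and takes values in $[0,1/10]$. For $p\in[0,1]^k$, put $m=\sum_ip_i$ and $U=V(p)+\delta m$, and define
$$L(p)=(1+\delta)m-c(m)U,\qquad H(p)=(1+\delta)m-c(3m/2)U.$$
Since $U\le(1+\delta)m$, we have
$$0.9(1+\delta)m\le L\le H\le(1+\delta)m.\tag{1}$$
Each partial derivative of $L$ or $H$ is at most $1.5+0.15+1.5\varepsilon<2$ in absolute value. So both functions are 2-Lipschitz in the $\ell_1$ norm. If $m\ge1/4$, then
$$H-L\ge\varepsilon\ln(1.1)\,U\ge\varepsilon(V(p)+\delta)/44.\tag{2}$$

We also use the function $\sigma(x)=\lfloor x\rfloor+(2(x-\lfloor x\rfloor)-1)^+$ for $x\ge0$. It is non-decreasing, superadditive and 2-Lipschitz. It equals $i$ on $[i,i+1/2]$ for each integer $i\ge0$, and it satisfies $\sigma(x)\ge\min(1,2x-1)$.

*Demands.* Let $N_v$ be the number of servers of $Y_t$ under $v$. Let $b_v=(\mathbf 1[N_v\ge i])_{i=1}^k$ and $p_v=\mathbb E[b_v\mid\mathcal F_t]$. We write $m_v,U_v,L_v,H_v$ for the values at $p_v$. Let $\tilde p_v$ be the $(\varepsilon/200,\delta)$-lazy copy of $p_v$. The *demand* of $v$ is
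$$a_v=\sigma\Big(\frac{L(\tilde p_v)+H(\tilde p_v)}2\Big).$$
We claim that
$$\sigma(L_v)\le a_v\le\sigma(H_v).\tag{3}$$
Replacing $\tilde p_v$ by $p_v$ changes $L$ and $H$ by at most $\varepsilon(V(\tilde p_v)+\delta)/100$. If $m(\tilde p_v)\ge1/4$, this is less than half the gap in (2), and (3) follows. Otherwise $m(\tilde p_v)$ and $m_v$ are both below $1/3$, and all three terms of (3) vanish by (1).

*Allocation.* We define $z$ from the root down. Consider a node $u$ with mass $z_u$. If the demands of its children total at most $z_u$, each child receives its demand, and a fixed first child also receives the remainder. Otherwise each child $v$ receives $\min(a_v,\lambda)$, where the cap $\lambda$ makes the total equal to $z_u$.

We show by induction that $z_v\ge\sigma(L_v)$. At the root, $L\le k+1/2$, so the claim holds. Suppose it holds at $u$.

We have $V(p_v)=\mathbb E[(N_v-N'_v)^+\mid\mathcal F_t]$, where $N'$ comes from a conditionally independent copy of $Y_t$. Summing over the children of $u$ therefore gives $m_u=\sum_vm_v$ and $U_u\le\sum_vU_v$. Hence
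$$L_u\ge\sum_v\big[(1+\delta)m_v-c(m_u)U_v\big].$$
The term for $v$ is at least $L_v$. It is at least $H_v$ if $m_v\le2m_u/3$.

If every child has $m_v\le2m_u/3$, then (3) and superadditivity give $\sum_va_v\le\sigma(L_u)\le z_u$. So every demand is met.

Otherwise some child $g$ has $m_g>2m_u/3$. Every other child $v$ has $m_v<m_g/2$, and so $H_v\le L_g$ by (1). Put $\lambda_0=\sigma(L_g)$. Then
$$\sum_v\min(a_v,\lambda_0)\le\sigma(L_g)+\sum_{v\ne g}\sigma(H_v)\le\sigma(L_u)\le z_u.$$
So every child $v$ receives at least $\min(a_v,\lambda_0)\ge\sigma(L_v)$. This completes the induction.

*Empty nodes.* Initially $a_v=N_v$, so $z(0)$ is the initial configuration. Round $z$ to obtain $X_t$. Writing $q=q_v(t)=1-p_{v,1}$, we have
$$L_v\ge\sum_ip_{v,i}\big(1+0.9\delta-0.1(1-p_{v,i})\big)\ge(1-q)(1+0.9\delta-0.1q)\ge1+\frac\delta2-2q.$$
Therefore $\pi_v(t)=(1-z_v)^+\le(2-2L_v)^+\le(4q-\delta)^+$.

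*Movement.* Raising $z_u$ lowers no child's share. Raising one demand by $x$ raises that child's share by between $0$ and $x$, and raises no other share. So the changes in one step satisfy
$$\sum_v|\Delta z_v|\le|\Delta z_u|+2\sum_v|\Delta a_v|,$$
where the sums are over the children of $u$. Multiply by the children's edge length and sum over $u$. Lengths shrink by a factor of 8 and the mass of the root is constant, so
$$\sum_v\ell_v|\Delta z_v|\le3\sum_v\ell_v|\Delta a_v|\le12\sum_v\ell_v\|\Delta\tilde p_v\|_1.$$
Now apply Lemma 3 at each node. Since $\|\Delta b_v\|_1=|\Delta N_v|$ and $\sum_{t,v}\ell_v|\Delta N_v|\le\mathrm{move}_T(Z)$, the movement bound follows. ∎

### 3.2 Algorithm Design

For a configuration $X$ and a set $S$ of points, let $\mathrm C_X(S)$ be the least length of a forest in $(M,d)$ that connects each point of $S$ to a server of $X$. For a set $K$ of ticks, define the prize-collecting cost
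$$\mathrm{PC}_X(K)=\min_S\big\{\mathrm C_X(S)+\text{total value of the ticks of $K$ located outside $S$}\big\}.$$
Adding a tick to $K$ increases this cost by at most the value of that tick.

The algorithm MovingCover partitions the released requests, served or not, into *groups*. Each group has an integer *level*, and may have a distinguished tick called its *milestone*. At each step $t$ the algorithm runs the following.

MovingCover($t$)

```
1  Move the servers to X_t
2  if the event is the release of the i-th request ρ then
3       FormGroup({ρ}, −i, t)
4  if the event is the milestone of a current group, of level j, then
5       Dissolve all groups of level at most j, and let J be their union
6       FormGroup(J, j + 1, t)
```

FormGroup($J,j,t$)

```
1  Make J a group of level j
2  Let K be the shortest prefix of the future ticks of J with
   E[PC_{X_t}(K)] > 2^j, and make its last tick the milestone of J
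3  if there is no such prefix then
4       let K be all future ticks of J, and give J no milestone
5  Visit a set S attaining PC_{X_t}(K), and return the servers to X_t
```

The expectation in line 2 is over all the coins used in Lemma 4, given $\mathcal F_t$. So the groups, the milestones and the sets $K$ are determined by the input seen so far. Only $X_t$ and $S$ depend on the coins.

When the test in line 4 of MovingCover succeeds, we say that the group *expires*, and we call the event an *expiry of level $j$*.

### 3.3 Algorithm Analysis

Let $\Gamma$ be the sum of $2^j$ over all expiries, where $j$ is the level of the expiry.

**Lemma 5.** *On a fixed input, the expected cost of* MovingCover *is at most $8\Gamma+4$ plus the expected movement of the configurations $X_t$.*

*Proof.* Consider a group of level $j$ formed at step $e$. Its ticks have value at most $2^j$, so $\mathbb E[\mathrm{PC}_{X_e}(K)]\le2^{j+1}$.

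Every tick of the group that occurs while the group exists belongs to $K$. Such a tick is charged only if it lies outside $S$. Visiting $S$ costs at most $2\mathrm C_{X_e}(S)$. So the group accounts for expected cost at most $2^{j+2}$.

The groups formed at releases contribute at most $\sum_i2^{2-i}\le4$. An expiry of level $j$ forms a group that contributes at most $2^{j+3}$. ∎

Consider an expiry of level $j$ at step $t$. Let $s$ be the last earlier step with an expiry of level at least $j$, or $0$ if there is none. The steps $s+1,\ldots,t$ form the *period* of the expiry.

**Lemma 6.** *Expiries of the same level have disjoint periods. The requests of an expiring group are released during its period. Each tick belongs to the set $K$ of at most one expiring group.*

*Proof.* The first claim is immediate from the definition. After step $s$, every request released so far has level greater than $j$, and the level of a request never decreases. This gives the second claim. For the third, all ticks in the set $K$ of an expiring group occur while their requests belong to that group. ∎

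**The Key Charging Argument** Fix a scenario. Consider an expiry of level $j$ at step $t$, of a group formed at step $e$ with tick set $K$.

Call a non-root node $v$ *large* if $\ell_v>2^j/(12k)$. The deepest large nodes are the *cells*. If no node is large, the root is the only cell. The cells partition $M$, and each has diameter at most $\frac{16}{7}\cdot\frac{2^j}{12k}<\frac{2^j}{4k}$.

We send the value of the ticks upward through the large nodes. Each cell receives the total value of the ticks of $K$ located in it. A large node $v$ keeps
$$y_v=\min(\ell_v,\ \text{the amount it receives})$$
and passes the rest to its parent. We call $v$ *saturated* if $y_v=\ell_v$.

Let $W$ be the amount that $Z$ pays for ticks of $K$. Let $D$ be the total length, under $d$, of those moves of $Z$ in the period that have length at least $2^j/(4n)$.

**Lemma 7.** $\displaystyle 2^{j-1}\le6\sum_{v\text{ large}}y_v\,\pi_v(e)+D+W.$

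*Proof.* We bound $\mathrm{PC}_X(K)$ for an arbitrary configuration $X$. Here "empty" refers to $X$. Call a cell *reached* if every empty node on the path from that cell to the root, including the cell itself, is saturated. Let $Q$ be the set of empty nodes on the paths from reached cells to the root.

First we connect one point of each reached cell to a server of $X$. In a nonempty cell we choose a point holding a server. For the other reached cells we use these parts of $T$:

- the edges above the nodes of $Q$;
- for each topmost $v\in Q$, a path from its parent down to a server, of length at most $8\ell_v/7$;
- for each cell $v\in Q$, a path from $v$ down to a leaf, of length at most $\ell_v/7$.

After doubling and shortcutting, this gives a forest in $(M,d)$ of length at most $6\sum_{v\in Q}\ell_v=6\sum_{v\in Q}y_v$.

Each unreached cell lies under a topmost node $u$ that is both empty and unsaturated. Nothing flows out of $u$. So the value of the ticks under $u$ equals the sum of $y_v$ over the large nodes in its subtree. All these nodes are empty, and none is in $Q$. Hence the forest and the ticks in unreached cells together cost at most $6\sum_{v\text{ large, empty}}y_v$.

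Next consider the graph whose vertices are the points occupied by $Z$ during the period, and whose edges are its moves in the period. This graph has at most $k$ components. A spanning forest of it has fewer than $n$ edges, and so has length at most $D+2^j/4$.

Attach each component that meets a reached cell to the chosen point of one such cell. This adds at most $k\cdot2^j/(4k)=2^j/4$.

Any tick in a reached cell that is still unconnected lies at a point that $Z$ does not occupy during the period. Its request was released during the period by Lemma 6, so $Z$ pays for this tick. Altogether,
$$\mathrm{PC}_X(K)\le6\sum_{v\text{ large}}y_v\mathbf 1[v\text{ is empty in }X]+D+W+2^{j-1}.$$
Set $X=X_e$ and average over the coins. The group has a milestone, so the expectation of the left side exceeds $2^j$. ∎

**The Rest of the Analysis** It remains to sum Lemma 7 over the expiries. The probabilities in that lemma refer to step $e$, whereas we learn only at step $t$ that the group expires. Another lazy copy bridges this gap.

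**Lemma 8.** $\mathbb E[\Gamma]\le\mathbb E\big[O(\log^2k)\,\mathrm{move}_T(Z)+O(\log n)\,\mathrm{move}(Z)+O(1)\,\mathrm{wait}(Z)\big].$

*Proof.* Lemma 7 remains true if the contribution of each node and of each move is capped at $2^j$. We bound the three kinds of terms in turn.

*Waiting costs.* By Lemma 6, the terms $W$ total at most $\mathrm{wait}(Z)$.

*Moves.* A move of length $x$ lies in at most one period of each level. It contributes at most
$$\sum_{j:\,2^j\le4nx}\min(x,2^j)=O(\log n)\,x.$$

*Nodes.* Put $\hat y_v=\min(y_v,k2^j)$. A node contributes only if $\pi_v(e)>0$. By Lemma 4, this implies $q_v(e)>1/(8k)$, and
$$\min\big(6y_v\pi_v(e),\,2^j\big)\le24\,q_v(e)\,\hat y_v.\tag{4}$$
Indeed, either $\hat y_v=y_v$, or the right side exceeds $2^j$.

Let $\tilde q_v$ be the $(1/4,1/(8k))$-lazy copy of $q_v$, with $h=1$. Let $\mathrm{var}_v$ be the sum of $|\Delta\tilde q_v|$ over the period. At every step, $|q_v-\tilde q_v|\le(\tilde q_v+1/(8k))/4$. Therefore
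$$\frac45q_v(e)-\frac1{40k}\le\tilde q_v(e)\le\tilde q_v(t)+\mathrm{var}_v\le\frac43q_v(t)+\frac1{24k}+\mathrm{var}_v.$$
Since $q_v(e)>1/(8k)$, we get $q_v(e)\le5q_v(t)+4\,\mathrm{var}_v$. By (4), it suffices to bound the expectations of
$$\Sigma_1=\sum_{\text{expiries}}\ \sum_{v\text{ large}}\hat y_v\,\mathrm{var}_v\qquad\text{and}\qquad\Sigma_2=\sum_{\text{expiries}}\ \sum_{v\text{ large}}\hat y_v\,q_v(t).$$
For both we use the following bound over the levels at which a node $v$ is large:
$$\sum_{j:\,2^j<12k\ell_v}\min(\ell_v,k2^j)=O(\log k)\,\ell_v.\tag{5}$$

Periods of the same level are disjoint, so (5) gives $\Sigma_1\le O(\log k)\sum_{t,v}\ell_v|\Delta\tilde q_v|$. The indicator that $v$ is empty in $Y_t$ changes only when $Z$ crosses the edge above $v$. Lemma 3 therefore gives $\mathbb E[\Sigma_1]=O(\log^2k)\,\mathbb E[\mathrm{move}_T(Z)]$.

Now consider $\Sigma_2$. Whether an expiry occurs at step $t$, its level, and its values $\hat y_v$ are all determined by $\mathcal F_t$. So we can replace $q_v(t)$ by the indicator that $v$ is empty in $Y_t$ without changing $\mathbb E[\Sigma_2]$. For a large node $v$ that is empty in $Y_t$, there are two cases.

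- $Z$ crosses the edge above $v$ during the period. We charge $\hat y_v$ to that crossing. By (5), these charges total $O(\log k)\,\mathrm{move}_T(Z)$.
- $Z$ has no server under $v$ at any moment of the period. Then, by Lemma 6, $Z$ pays for every tick of $K$ under $v$. The nodes of this kind keep only value that comes from such ticks, so their values $y_v$ total at most $W$. Over all expiries, this is at most $\mathrm{wait}(Z)$.

Adding these bounds proves the lemma. ∎

*Proof of Theorem 1.* By Lemmas 4, 5 and 8, MovingCover has expected cost at most $\mathbb E[B]$, where
$$B(I,Z)=O(\log^2k)\,\mathrm{move}_T(Z)+O(\log n)\,\mathrm{move}(Z)+O(1)\,\mathrm{wait}(Z)+4,$$
and the constants are absolute. By Lemma 2, for each dominating tree $T$ a single algorithm meets this bound in every scenario.

Lemma 1 transfers the bound to the original problem. The additive constant is absorbed because $\mathrm{move}(Z)\ge1$ for feasible $Z$.

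For a general metric, draw $T$ at the start from the distribution of [13], so that $\mathbb E_T[\mathrm{move}_T(Z)]=O(\log n)\,\mathrm{move}(Z)$. For an ultrametric, use a tree with $d_T=O(d)$. ∎

## 4 Conclusion

For $k<n$, Theorem 1 and [9] place the worst-case ratio for $k$-server with delay, as a function of $n$ alone, between $\Omega(\log^2n)$ and $O(\log^3n)$. The only product of $\log^2k$ and $\log n$ in our analysis comes from the tree embedding. It is therefore natural to ask whether $O(\log^2k+\log n)$ is achievable in every metric space. It is also open whether our bounds can be achieved in polynomial time.

## A Detailed Proofs

This section contains the proofs omitted from Sections 2 and 3.

**Proof of Lemma 1.** Perform the moves that $Z$ makes at time $\tau$ in the step of the last event that is either a release at time at most $\tau$ or a tick at time less than $\tau$. Moves that precede all events go in the first step. A request that $Z$ serves at time $\tau$ then pays for its $a$-th tick only if $w_\rho(\tau)>a2^{-i}$. So it pays at most $w_\rho(\tau)$.

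Conversely, simulate the tick algorithm, performing each step at the time of its event. Suppose the $i$-th request is served after paying for $a$ ticks, and before its last tick. It is served no later than the time of tick $a+1$. By left continuity, its waiting cost is at most $(a+1)2^{-i}$.

If a request pays for its last tick, serve it at that time by a round trip. Its waiting cost is at most the total value of its ticks. So is the cost of the trip, which is at most $2\,\mathrm{diam}(M)$. The total cost is thus at most $2A+\sum_i2^{-i}\le2A+1$. ∎

**Proof of Lemma 2.** In each step we may restrict the algorithm to finitely many actions. An action names a final configuration and a set of points at which to serve requests, and it is carried out as cheaply as possible.

Describe a randomized algorithm by assigning a probability to each pair consisting of an input prefix and an action sequence of the same length. The empty pair has probability 1. For each extension of the prefix by one event, the probabilities of the extensions of an action sequence sum to its probability before that event. Any assignment with these properties defines an online algorithm, by sampling each action conditionally on the earlier ones.

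These assignments form a closed subset of a product of unit intervals, and hence a compact set. The expected cost on a fixed input is a linear function of finitely many coordinates. So the requirement for any one scenario defines a closed subset.

On a finite family of scenarios, there are only finitely many deterministic behaviors. By the hypothesis and von Neumann's minimax theorem, some mixture of them meets all the requirements of the family. By compactness, some algorithm meets the requirements of all scenarios. ∎

**Proof of Lemma 3.** Let $\theta=\delta/h$. For $x,y\in[0,1]$, define
$$\varphi(x)=(x+\theta)\ln(x+\theta)+(1-x+\theta)\ln(1-x+\theta),$$
$$G(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$
Extend $G$ to vectors by summing over the coordinates. The potential $\Phi_t=G(b_t,\tilde p_t)$ is nonnegative, and $\Phi_0=0$.

Since $|\varphi'|\le\ln(1+1/\theta)$, replacing $b_{t-1}$ by $b_t$ raises the potential by at most $2\ln(1+1/\theta)\|b_t-b_{t-1}\|_1$.

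Suppose the lazy copy then changes from $y=\tilde p_{t-1}$ to $x=p_t$. This event and both vectors are determined by $\mathcal F_t$. Since $\mathbb E[b_t\mid\mathcal F_t]=x$, the expected decrease in potential is
$$\mathbb E[G(b_t,y)-G(b_t,x)\mid\mathcal F_t]=G(x,y).$$

For $\xi$ between $x_i$ and $y_i$, we have $\min(\xi,1-\xi)\le2y_i(1-y_i)+|x_i-y_i|$. Also $\varphi''(\xi)\ge1/(\min(\xi,1-\xi)+\theta)$. Put $\mu=\|x-y\|_1$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$G(x,y)\ge\sum_i\frac{(x_i-y_i)^2}{2\big(2y_i(1-y_i)+|x_i-y_i|+\theta\big)}\ge\frac{\mu^2}{2(2V(y)+\mu+\delta)}\ge\frac{\gamma\mu}6.$$
The last step uses $V(y)+\delta<\mu/\gamma$, which holds because the copy changed.

Summing over the steps and using that the final potential is nonnegative proves the lemma. ∎
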